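# The Cost of Computing Nonsmooth Saddle Critical Points from a Merely Continuous Peak Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local minimax characterization of Yao and Zhou requires a peak selection to be continuous, but prescribes no modulus of continuity. This paper asks whether so weak a hypothesis has any quantitative content. Consider a Lipschitz functional on a Euclidean space, a support of dimension $\ell$, and a continuous peak selection that is bounded, bounded away from the support, and maximal within a fixed radius. A randomized algorithm is given that finds a Goldstein $(\delta,\varepsilon)$-critical point whose level is within $\delta$ of a peak value no higher than the initial one. It uses an expected $\delta^{-\ell-2}\,\mathrm{poly}(1/\varepsilon)$ evaluations of values, gradients and peaks, independently of the dimension of the space and of the modulus of continuity. For $\ell\ge1$ and fixed small $\varepsilon$, order $\delta^{-\ell}$ evaluations are necessary, and a method that must return a peak admits no finite bound at all. For a Lipschitz peak selection, order $\delta^{-1}$ suffices for every $\ell$.

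**Keywords.** Peak Selection, Nonsmooth Critical Points, Local Minimax Method, Query Complexity

**AMS(MOS) subject classifications.** 58E05, 49J52, 90C47, 68Q25

**Abbreviated title.** The Cost of a Continuous Peak Selection

## 1 Introduction

Let $H$ be a Hilbert space and $L\subset H$ a subspace of finite dimension $\ell$, called the support, with $\dim L^\perp\ge2$. Let $\mathcal P$ be the orthogonal projection onto $L^\perp$ and $S$ the unit sphere of $L^\perp$. Let $J:H\to\mathbb R$ be locally Lipschitz, with Clarke generalized gradient $\partial J$ [4].

**DEFINITION 1.1.** ([13, 21]) *A map $p:S\to H$ is a peak selection if each $p(v)$ is a local maximum point of $J$ on the span of $L$ and $v$. We write $\phi(v)=J(p(v))$.*

Yao and Zhou [21] proved that $0\in\partial J(p(v))$ at a local minimum point $v$ of $\phi$, provided $p(v)\notin L$ and $p$ is continuous at $v$. Their proof gives a descent step for $\phi$, on which they base an algorithm. The step must be so short that the peak hardly moves, so its length depends on the modulus of continuity of $p$. Continuity is often deduced from uniqueness of the peak, as for the Dirichlet functionals in [21, Section 4], and uniqueness supplies no modulus. This leads to the following question.

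*Can a saddle critical point be computed at a cost that does not depend on the modulus of continuity of the peak selection? If so, what is that cost?*

Accuracy is measured in the usual way for Lipschitz functionals.

**DEFINITION 1.2.** ([6, 22]) *Let $\partial_\delta J(u)$ be the closed convex hull of the sets $\partial J(u')$ with $\|u'-u\|\le\delta$. The point $u$ is $(\delta,\varepsilon)$-critical if $\partial_\delta J(u)$ has an element of norm at most $\varepsilon$.*

For minimization, such points can be found at a polynomial cost independent of the dimension [5, 19, 22]. This requires randomization [9], and it fails if the convex hull is omitted [10]. Applying these methods to $\phi$ does not answer the question. A small combination of gradients of $\phi$ may come from peaks that lie far apart, none of them near a critical point of $J$. The same objection applies to descent with a maximization oracle [8].

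The convergence theorems for the local minimax method in [14, 20] are asymptotic, and the nonsmooth one [20] assumes upper semi-differentiability. The bisection method of [1] avoids peak selections and treats mountain passes of $C^2$ functionals. The complexity bounds for minimax problems in [12, 15, 17] assume concavity or a Łojasiewicz inequality in the maximizing variables. Without such structure, smooth minimax problems in high dimension need exponentially many queries [2]. We know of no earlier bound for Lipschitz functionals that uses continuity of the maximizer without a modulus.

In Section 2 we prove a stepsize rule in which no modulus appears. A whole box in the span of $L$ and $v$ is pushed downhill, and Brouwer's theorem shows that one of its points lands exactly on a peak. Section 3 turns this into an algorithm of cost $\delta^{-\ell-2}\mathrm{poly}(1/\varepsilon)$ under the assumptions listed below. The example in Section 4 shows that the exponent of $1/\delta$ cannot be smaller than $\ell$, and that the output must be allowed to differ from a peak.

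### 1.1 Assumptions and Preliminaries

Put $k=\ell+1$ and identify $\mathbb R\times L$ isometrically with $\mathbb R^k$. For $q=(t,w)\in\mathbb R^k$, $v\in S$ and $u\notin L$, write
$$u_v(q)=tv+w,\qquad \nu(u)=\mathcal Pu/\|\mathcal Pu\|.$$
Fix an integer $R\ge3$ and $\rho\in(0,\infty]$, and assume the following.

- **(A1)** $J$ has Lipschitz constant at most $1$.
- **(A2)** $p$ is continuous, and $p(v)=u_v(q_v)$ with $q_v=(t_v,w_v)$, $t_v\ge2$ and $|q_v|\le R-1$.
- **(A3)** $J(u_v(q))\le\phi(v)$ whenever $t>0$ and $|q-q_v|\le\rho$.

Throughout, $0<\varepsilon\le1$, $0<\delta\le\min\{1,\rho\}$ and $D=[1,R]\times[-R,R]^\ell$.

**REMARK 1.1.** (a) The upper bounds use (A1) only on a bounded set, and (A2)–(A3) only within distance $\delta$ of the directions visited. The constants $1$ and $2$ are obtained by rescaling.

(b) Condition (A3) strengthens Definition 1.1 by making the radius of maximality uniform. The case $\rho=\infty$, in which the peak is the maximum over a half space, is the situation of [21, Theorem 4.1].

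**DEFINITION 1.3.** *Given an initial direction $v_0\in S$, a $(\delta,\varepsilon)$-solution is a $(\delta,\varepsilon)$-critical point $u$ with*
$$\inf_S\phi-\delta\le J(u)\le\phi(v_0)+\delta.$$

The left inequality excludes the lower critical points that a peak selection is meant to avoid.

**LEMMA 1.1.** *Under (A1)–(A3), $|\phi(v)-\phi(v')|\le2R\|v-v'\|$ for all $v,v'\in S$.*

*Proof.* If $|q_v-q_{v'}|\le\rho$, then
$$\phi(v')\ge J(u_{v'}(q_v))\ge\phi(v)-R\|v-v'\|,$$
and symmetrically. By continuity, a shortest arc between any two directions can be divided into pieces to which this applies. Its length is at most $\frac\pi2\|v-v'\|$. ∎

Let $\mathbf e_i$ denote the standard unit vectors. A map $b:\{1,\dots,n\}^k\to\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_k\}$ is a *discrete Brouwer function* if $a+b(a)$ always lies in the grid and $|b(a)-b(a')|_\infty\le1$ whenever $|a-a'|_\infty\le1$. Every such map has a zero.

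**LEMMA 1.2.** (Chen–Teng [3]) *For each $k\ge2$ there is $c_k>0$ such that, for large $n$, every randomized algorithm that finds a zero of a discrete Brouwer function needs at least $c_kn^{k-1}$ evaluations in expectation on some input.*

## 2 A Stepsize Rule without a Modulus of Continuity

In this section $H$ may have infinite dimension, and (A1)–(A3) are assumed.

### 2.1 The Stepsize Rule for Global Peaks

The next lemma is an intersection argument of the kind used in linking theorems [18]. Apart from Lemma 1.1, it is the only place where continuity of $p$ enters the rule.

**LEMMA 2.1.** *Let $v\in S$ and $0<s\le1/2$. Let $e:D\to H$ be continuous with $\|e\|\le1$, and put*
$$\gamma(q)=u_v(q)-s\,e(q).$$
*Then there are $q^*\in D$ and $v^*\in S$ with $\gamma(q^*)=p(v^*)$. Moreover,*
$$\|v^*-v\|\le2s,\qquad |q^*-q_{v^*}|\le s,\qquad |J(u_v(q^*))-\phi(v)|\le5Rs.\tag{2.1}$$

*Proof.* Since $t\ge1>s$ on $D$, we have $\gamma(q)\notin L$. Put
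$$c(q)=\big(\|\mathcal P\gamma(q)\|,\ (I-\mathcal P)\gamma(q)\big).$$
Then $\gamma(q)=u_{\nu(\gamma(q))}(c(q))$ and $|c(q)-q|\le s$. By (A2), the map
$$q\longmapsto q_{\nu(\gamma(q))}+q-c(q)$$
is continuous and sends $D$ into itself. Let $q^*$ be a fixed point and $v^*=\nu(\gamma(q^*))$. Then $c(q^*)=q_{v^*}$, which gives $\gamma(q^*)=p(v^*)$ and the second estimate.

The first estimate follows from
$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|}.\tag{2.2}$$
Finally, $|J(u_v(q^*))-\phi(v^*)|\le s$, and $|\phi(v^*)-\phi(v)|\le4Rs$ by Lemma 1.1. ∎

Call such a field $e$ *descending at $(v,s)$* if, for all $q\in D$,
$$|J(u_v(q))-\phi(v)|\le5Rs\quad\Longrightarrow\quad J(\gamma(q))\le J(u_v(q))-\tfrac14\varepsilon s.\tag{2.3}$$

**THEOREM 2.1.** *If $\rho=\infty$ and $e$ is descending at $(v,s)$, then the direction $v^*$ of Lemma 2.1 satisfies $\phi(v^*)\le\phi(v)-\frac14\varepsilon s$.*

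*Proof.* By (2.1) and (2.3),
$$\phi(v^*)=J(\gamma(q^*))\le J(u_v(q^*))-\tfrac14\varepsilon s,\tag{2.4}$$
and $J(u_v(q^*))\le\phi(v)$ by (A3). ∎

**REMARK 2.1.** In [21, Lemma 2.1] the direction is computed at $p(v)$ and the step is sufficiently small. Here the step is prescribed, and the successful direction is computed at $u_v(q^*)$, which may be far from $p(v)$.

### 2.2 The Stepsize Rule for Local Peaks

When $\rho<\infty$, the value $J(u_v(q^*))$ may exceed $\phi(v)$. A bounded number of reductions of the step overcomes this. Let $M$ be the size of a smallest $\rho/4$-net of $D$, and put
$$s_j=\frac{\delta}{20R}\Big(\frac{\varepsilon}{100R}\Big)^j,\qquad j=0,\dots,M.$$
When $\rho=\infty$, put $M=0$.

**THEOREM 2.2.** *For every $v\in S$ there is $j\le M$ with the following property. If $e$ is descending at $(v,s_j)$, then the direction $v^*$ of Lemma 2.1 satisfies*
$$\phi(v^*)\le\phi(v)-\tfrac3{16}\varepsilon s_j.$$

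*Proof.* By Theorem 2.1 we may assume $\rho<\infty$. Let $E_1,\dots,E_M$ be the intersections of $D$ with the closed balls of radius $\rho/2$ about the points of the net, and put
$$m_i=\max_{q\in E_i}J(u_v(q))-\phi(v).$$
The $M+1$ intervals $(\varepsilon s_j/16,\ 6Rs_j]$ are disjoint, so one of them contains no $m_i$. Choose that $j$ and write $s=s_j$.

Since $|q^*-q_{v^*}|\le s\le\rho/4$, some $E_i$ contains both points. Its diameter is at most $\rho$, so $J(u_{v^*}(q))\le\phi(v^*)$ on $E_i$ by (A3). Hence
$$m_i\le\phi(v^*)+R\|v^*-v\|-\phi(v)\le6Rs.$$
The choice of $j$ now forces $m_i\le\varepsilon s/16$. Thus $J(u_v(q^*))\le\phi(v)+\varepsilon s/16$, and (2.4) finishes the proof. ∎

## 3 A Local Minimax Algorithm and Its Cost

From now on $H$ has finite dimension. A *query* is an evaluation of $J$, of $\nabla J$ at a point of differentiability, or of $p$.

A descending field will be built by repairing failed descent tests. The repair is the randomized minimum norm update of [5, 19, 22], applied here to several vectors that share one interpolated direction.

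**LEMMA 3.1.** *Assume (A1). Let $z_a$ be finitely many vectors with $\varepsilon<\|z_a\|\le1$, let $(\lambda_a)$ be a probability vector, and put $e=\sum_a\lambda_az_a/\|z_a\|$. Suppose that $s>0$ and*
$$J(u-se)>J(u)-\tfrac12\varepsilon s.$$
*Choose independently an index $a$ with law $(\lambda_a)$, a number $\tau$ uniformly in $[0,s]$, and a point $\xi$ uniformly in the ball of radius $\varepsilon s/8$ about $0$. Replace $z_a$ by*
$$(1-\sigma)z_a+\sigma g,\qquad g=\nabla J(u+\xi-\tau e),\quad \sigma=\varepsilon^2/16.$$
*Then $\sum_a\|z_a\|$ decreases in expectation by at least $\varepsilon^3/128$.*

*Proof.* By the theorems of Rademacher and Fubini, $g$ exists almost surely and
$$\mathbb E\langle g,e\rangle=s^{-1}\,\mathbb E\big[J(u+\xi)-J(u+\xi-se)\big]\le\tfrac34\varepsilon.$$
We have $\|z+y\|\le\|z\|+\langle y,z\rangle/\|z\|+\|y\|^2/(2\|z\|)$. So the change in the sum is at most
$$\sigma\big(\langle g,z_a/\|z_a\|\rangle-\varepsilon\big)+2\sigma^2/\varepsilon.$$
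Its expectation is at most $-\sigma\varepsilon/4+2\sigma^2/\varepsilon=-\varepsilon^3/128$. ∎

Two grids are used. The *nodes* are the points $a\in D\cap h\mathbb Z^k$, where $1/h=\lceil4\sqrt k/\delta\rceil$. The functions
$$\lambda_a(q)=\prod_{i=1}^k\big(1-|q_i-a_i|/h\big)_+$$
form a partition of unity on $D$, and $\lambda_a(q)>0$ implies $|q-a|\le\delta/4$. For each step $s$ put
$$r_s=\frac{\varepsilon s}{64kR},\qquad N_s=D\cap\big\lceil\sqrt k/r_s\big\rceil^{-1}\mathbb Z^k.$$
Every point of $D$ lies within $r_s$ of $N_s$.

The algorithm has the following flow chart.

**Step 1:** Set $v=v_0$.

**Step 2:** Call a node $a$ *eligible* if $|J(u_v(a))-\phi(v)|\le3\delta/4$. For each eligible node, let $z_a$ be the gradient at a uniformly random point within distance $\delta$ of $u_v(a)$. Set $j=0$.

**Step 3:** If some $\|z_a\|\le\varepsilon$, output $u_v(a)$ and stop. Otherwise set
$$s=s_j,\qquad e(q)=\sum_{a\text{ eligible}}\lambda_a(q)\frac{z_a}{\|z_a\|},\qquad \gamma(q)=u_v(q)-se(q).$$

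**Step 4:** Look for $q\in N_s$ with
$$|J(u_v(q))-\phi(v)|\le6Rs\quad\text{and}\quad J(\gamma(q))>J(u_v(q))-\tfrac12\varepsilon s.$$
If there is one, apply the update of Lemma 3.1 with $u=u_v(q)$ and weights $\lambda_a(q)$, and return to Step 3.

**Step 5:** If some $q\in N_s$ satisfies $\phi(\nu(\gamma(q)))\le\phi(v)-\varepsilon s/16$, replace $v$ by $\nu(\gamma(q))$ and return to Step 2.

**Step 6:** Increase $j$ by one and return to Step 3.

**THEOREM 3.1.** *Assume (A1)–(A3). The algorithm almost surely stops with a $(\delta,\varepsilon)$-solution. Its expected number of queries is at most*
$$C\,\delta^{-\ell-2}\,\varepsilon^{-3-(M+1)(\ell+2)},$$
*where $C$ and $M$ depend only on $\ell$, $R$ and $\rho$.*

*If $\rho=\infty$, this bound is $C\delta^{-\ell-2}\varepsilon^{-\ell-5}$. In that case a solution can also be found without evaluating $p$, using an expected $C\delta^{-2\ell-3}\varepsilon^{-2\ell-5}$ values and gradients of $J$.*

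*Proof.* **Correctness.** Suppose $q$ is selected in Step 4 and $\lambda_a(q)>0$. Then
$$|J(u_v(a))-\phi(v)|\le6Rs+\delta/4<3\delta/4,$$
so $a$ is eligible and Lemma 3.1 applies. The new gradient is taken within $\delta/4+2s<\delta$ of $u_v(a)$. Thus $z_a\in\partial_\delta J(u_v(a))$ at all times. Since $\phi(v)$ never increases, any output is a $(\delta,\varepsilon)$-solution.

**The index $j$ never exceeds $M$.** Each partial derivative of $e$ has norm at most $2/h$. Hence $\gamma$ has Lipschitz constant at most $1+2s\sqrt k/h\le2k$.

Suppose Step 5 is reached, and let $q$ satisfy the premise of (2.3). A nearest point of $N_s$ satisfies the first condition in Step 4, so it violates the second. Therefore
$$J(\gamma(q))-J(u_v(q))\le-\tfrac12\varepsilon s+(2k+1)r_s\le-\tfrac14\varepsilon s,$$
and $e$ is descending at $(v,s)$.

Now let $j$ be the index given by Theorem 2.2, and let $q\in N_s$ be nearest to $q^*$. Since $\|\mathcal P\gamma(q^*)\|\ge2$, inequality (2.2) gives $\|\nu(\gamma(q))-v^*\|\le2kr_s$. By Lemma 1.1,
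$$\phi(\nu(\gamma(q)))\le\phi(v^*)+4kRr_s\le\phi(v)-\tfrac18\varepsilon s.\tag{3.1}$$
So Step 5 succeeds at this index at the latest.

**The number of queries.** The oscillation of $\phi$ is at most $4R$, so at most $1+64R/(\varepsilon s_M)$ directions are visited.

Fix one of them. There are at most $C\delta^{-k}$ nodes, so $0\le\sum_a\|z_a\|\le C\delta^{-k}$. By Lemma 3.1 and optional stopping, the expected number of updates is at most $C\delta^{-k}\varepsilon^{-3}$.

An update changes $\gamma$ only on the support of one $\lambda_a$. Thus at most $C(\delta/(\varepsilon s_M))^k$ values must be recomputed after it. All other work at this direction takes at most $C(\varepsilon s_M)^{-k}$ queries. The expected total is at most $C\varepsilon^{-3}(\varepsilon s_M)^{-k-1}$, which is the stated bound.

**Removing the evaluations of $p$.** Let $\rho=\infty$ and $s=s_0$. In the flow chart replace $\phi$ by
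$$\tilde\phi(v)=\max_{q\in N_s}J(u_v(q)),\qquad\text{so that}\qquad \phi-r_s\le\tilde\phi\le\phi.$$
The argument above still applies, because $5Rs+2r_s\le6Rs$ and $3\delta/4+r_s\le\delta$. Since $r_s\le\varepsilon s/64$, the point in (3.1) still passes Step 5, and each accepted step lowers $\phi$ by at least $\varepsilon s/32$. There are at most $C(\varepsilon\delta)^{-k-1}$ evaluations of $\tilde\phi$, each costing at most $C(\varepsilon\delta)^{-k}$ queries. ∎

**REMARK 3.1.** (a) The fixed point $q^*$ is never located. Its existence is enough, because $\phi\circ\nu\circ\gamma$ has a controlled Lipschitz constant even though $p$ does not.

(b) If each $z_a$ is the minimum norm element of $\partial_\delta J(u_v(a))$, Lebourg's mean value theorem [4] shows that Step 4 never calls for an update. Then $e$ interpolates the normalized $\delta$-analogues of the direction used in [21].

For comparison, a known modulus allows both grids to be discarded.

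**THEOREM 3.2.** *Assume (A1)–(A3), and let $p$ have a known Lipschitz constant $\Lambda$. Then a $(\delta,\varepsilon)$-solution of the form $p(v)$ can be found with an expected $CR(\Lambda+R)\delta^{-1}\varepsilon^{-4}$ queries, where $C$ is an absolute constant.*

*Proof.* At the current direction $v$, keep one vector $z\in\partial_\delta J(p(v))$, initialized as in Step 2. Stop if $\|z\|\le\varepsilon$. Otherwise put
$$e=\frac z{\|z\|},\qquad s=\frac{\delta}{4(\Lambda+R)},\qquad v'=\nu(v-se),\qquad s'=\frac{s\,t_{v'}}{\|v-s\mathcal Pe\|}\in[s,2Rs].$$
The point $u=p(v')+s'e$ has the form $tv+w$ with $t>0$. The segment from $u$ to $p(v')$ lies within $2(\Lambda+R)s=\delta/2$ of $p(v)$. In particular $J(u)\le\phi(v)$.

If $J(u-s'e)\le J(u)-\varepsilon s'/2$, move to $v'$. This lowers $\phi$ by at least $\varepsilon s/2$. Otherwise update $z$ by Lemma 3.1 with step $s'$, which keeps $z$ in $\partial_\delta J(p(v))$. At most $1+8R/(\varepsilon s)$ directions are visited, with at most $128\varepsilon^{-3}$ expected updates at each. ∎

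## 4 An Example

We now show that the difference between Theorems 3.1 and 3.2 is unavoidable. In this section a query at $u$ may return the whole germ of $J$ at $u$, and hence $\partial J(u)$. A query at $v$ still returns $p(v)$ exactly.

**THEOREM 4.1.** *For each $\ell\ge1$ there are $R$ and $c,\varepsilon_0>0$ with the following property. For every small $\delta$ there is a family of functionals on $\mathbb R^{2\ell+2}$, with common $L$ and $v_0$, such that each member satisfies (A1)–(A3) with $\rho=\infty$ and has a unique maximum point on each half space $\{tv+w:t>0,\ w\in L\}$. For this family:*

1. *Every randomized algorithm that finds a $(\delta,\varepsilon_0)$-solution needs at least $c\,\delta^{-\ell}$ queries in expectation on some member.*
2. *Let $T$ be arbitrary. If a randomized algorithm makes at most $T$ queries and then names a direction $v$, there is a member for which $p(v)$ is a $(\delta,\varepsilon_0)$-solution with probability at most $1/4$.*

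The idea is to let the peak run along an entire Sperner path while $v$ crosses a slab too thin to be found. Hiding a zero at the end of a tube is due to Hirsch, Papadimitriou and Vavasis [7]. The path is the classical one of simplicial algorithms [11], and the nested intervals that hide the slab follow Nemirovsky and Yudin [16].

Constants in $O(\cdot)$ depend only on $k=\ell+1\ge2$. Fix a small $\kappa=\kappa(k)>0$, and put $n=\lfloor\kappa/\delta\rfloor-1$ and $h=1/(n+1)$. For small $\delta$ we have $\delta\le\kappa h$ and $h\le\kappa$.

**The path.** Identify $Y=[5,6]^k$ with $[0,n+1]^k$. Give it the Kuhn triangulation, in which the vertices of a simplex are obtained by adding the unit vectors to a grid point in some order.

Let $b$ be a discrete Brouwer function. An interior vertex $a$ gets label $i$ if $b(a)=-\mathbf e_i$, and label $0$ otherwise. A boundary vertex gets the least $i$ with $a_i=n+1$, and label $0$ if there is none. A $k$-simplex is *complete* if it has all the labels $0,\dots,k$. A *door* is a $(k-1)$-simplex with labels $1,\dots,k$.

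**LEMMA 4.1.** *Every complete simplex has a zero of $b$ among its vertices. There is exactly one door $F_0$ in $\partial Y$, and it does not depend on $b$.*

*Proof.* Let $a$ be the vertex labelled $0$ in a complete simplex. If $a$ is on the boundary, then $a_i=0$ for some $i$. This is impossible, since a vertex labelled $i$ has $i$th coordinate at least $2$. If $a$ is interior and $b(a)=\mathbf e_i$, then $a_i\le n-1$. The vertex labelled $i$ is then interior and has value $-\mathbf e_i$, which is also impossible. Hence $b(a)=0$.

Label $i$ is absent from the face $a_i=0$, and the labels on the face $a_i=n+1$ are at most $i$. So a boundary door lies in the face $a_k=n+1$. Along its increasing chain of vertices the labels cannot increase, so they are $k,k-1,\dots,1$. The chain must therefore start at $(n,\dots,n,n+1)$ and add $\mathbf e_{k-1},\dots,\mathbf e_1$ in that order. ∎

A $k$-simplex with a door is either complete or has exactly two doors. Starting from $F_0$, we thus obtain doors $F_0,\dots,F_m$ such that consecutive ones lie in a common simplex and $F_m$ lies in a complete simplex. Let $\Sigma$ be the union of the complete simplices.

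Let $\Delta$ be the standard simplex with vertices $0,\dots,k$, and $\Delta_0$ its facet opposite $0$. The labels define a simplicial map $\beta:Y\to\Delta$. For $\lambda\in\Delta_0$, let $\Theta(j,\lambda)$ be the point of $F_j$ that $\beta$ sends to $\lambda$, and interpolate linearly in $j$. Then
$$\beta(\Theta(\tau,\lambda))=\lambda\qquad(0\le\tau\le m).$$

Fix a Lipschitz map $\chi$ from $\Delta$ to the closed unit ball of $\mathbb R^k$ with two properties. It equals $\mathbf e_k$ on the facets other than $\Delta_0$. It maps the relative interior of $\Delta_0$ bijectively onto $S^{k-1}\setminus\{\mathbf e_k\}$, with locally Lipschitz inverse $\chi^{-1}$. To obtain it, identify $\Delta_0$ with a ball, use the exponential map of the sphere at $-\mathbf e_k$, and extend.

On $Y$ put
$$G=\chi\circ\beta,\qquad \mu(y)=\big(1-\operatorname{dist}(y,\Sigma)/h\big)_+.$$
Both have Lipschitz constant $O(1/h)$, and $|G|=1$ off $\Sigma$. Their germs at a point are determined by $O(1)$ values of $b$. For $x\in\mathbb R^k$ and $y\in Y$ define
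$$f(x,y)=\max\big\{\mu(y)|x|+(1-\mu(y))\langle x,G(y)\rangle,\ \ 2|x|-h\big\}.$$
Since $f=2|x|-h$ for $|x|\ge h$, its Lipschitz constant is $O(1)$. Also
$$-h\le f(x,y)\le\Phi(x):=\max\{|x|,\,2|x|-h\},$$
with equality on the right if $y\in\Sigma$ or $G(y)=x/|x|$.

**The slab.** Given an integer $N\ge1$, put $\theta=\kappa/(8N)$ and $r_j=\theta^j\delta/2$. Let $c_0=0$, and let the increments $c_{j+1}-c_j$ be independent and uniform in $[-\kappa r_j/2,\kappa r_j/2]$. The intervals $I_j=[c_j-r_j,c_j+r_j]$, $0\le j\le N$, are nested.

Let $\psi:\mathbb R\to\mathbb R$ be the identity off $I_0$, satisfy $\psi(c_j\pm r_j)=\pm r_j$, and be affine between these points. Then $\psi'=1+O(\kappa)$, and $\psi$ moves points by at most $\delta$. Write $r=r_N$.

Let $\tau(\cdot)$ be affine on $[r/2,r]$, with $\tau(r/2)=m$ and $\tau=0$ on $[r,\infty)$. For $x\in[-1,1]^k$ with $|x_1|\ge r/2$, put
$$Q(x)=\Theta\big(\tau(|x_1|),\ \chi^{-1}(x/|x|)\big).$$
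For $|x_1|\le r/2$, interpolate linearly in $x_1$. In the first region $G(Q(x))=x/|x|$, and in the second $Q(x)\in F_m\subset\Sigma$. Hence $Q$ is a Lipschitz map with
$$f(x,Q(x))=\Phi(x).\tag{4.1}$$
On $\{|x_1|>r\}$ it takes values in $F_0$ and does not depend on $b$.

**The functional.** Take $L=\mathbb R^{k-1}$, $L^\perp=\mathbb R^{k+1}$ and $v_0=\mathbf e_{k+1}$. For $u=tv+w$ with $t>0$, put $q=(t,w)$ and $x=(\psi(v_1),v_2,\dots,v_k)$. Let $\Pi$ be the nearest point projection onto $Y$, and define
$$J_0(u)=\min\big\{f(x,\Pi q)-\eta\min\{1,|q-Q(x)|\},\ \ t-1,\ \ 10-t\big\}.$$
Here $\eta\in(0,\delta]$ is so small that the term containing it has Lipschitz constant at most $\kappa$ on $\{t\ge1/2\}$. There are finitely many $b$, so $\eta$ can be chosen independently of $b$ and $\psi$.

For $t\le1/2$ we have $J_0=t-1$, which also defines $J_0$ on $L$. Thus $J_0$ has Lipschitz constant at most some $K=K(k)\ge1$. Put $J=J_0/K$.

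By (4.1), the unique maximum point on the half space of $v$ is $p(v)=u_v(Q(x))$, and $\phi(v)=\Phi(x)/K$. So (A1)–(A3) hold with $R=6k+1$ and $\rho=\infty$. Moreover $\inf\phi=0$ and $\phi(v_0)\le\delta$. The family in Theorem 4.1 consists of these functionals for all $b$, $N$ and $\psi$, and $\varepsilon_0=1/(40K)$.

**LEMMA 4.2.** *If $u=u_v(q)$ is a $(\delta,\varepsilon_0)$-solution, then $\operatorname{dist}(\Pi q,\Sigma)<2h$.*

*Proof.* Suppose not, and let $B$ be the ball of radius $2\delta$ about $u$. On $B$ we have $\mu(\Pi q)=0$, and $G(\Pi q)$ is a unit vector that varies by $O(\kappa)$. The level condition gives $J_0=O(\delta)$ on $B$, so $1-O(\delta)\le t\le10+O(\delta)$.

Up to the term containing $\eta$, the maximum and minimum defining $J_0$ select at each point one of
$$A_1=\langle x,G(\Pi q)\rangle,\qquad A_2=2|x|-h,\qquad A_3=\min\{t-1,10-t\}.$$
Call $i$ *active* if $A_i$ is selected somewhere in $B$. Almost everywhere in $B$, $\nabla J_0=\nabla A_i+O(\kappa)$ for some active $i$. To the active indices attach the following unit vectors of $L^\perp$, evaluated at $u$:
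$$d_1=(G(\Pi q),0),\qquad d_2=(x/|x|,0),\qquad d_3=\nabla A_3=\pm v.$$

Suppose $1$ or $2$ is active. Then $f=O(\delta)$ on $B$, so $|x|\le h$ there. Along a unit vector $(y,0)\in L^\perp$, the derivative of $t$ is $O(h)$, that of $w$ is zero, and that of $x$ is $y/t+O(\kappa)$. The derivatives of $A_1$, $A_2$, $A_3$ along it are therefore
$$\frac{\langle y,G\rangle}t+O(\kappa),\qquad \frac{2\langle y,x\rangle}{t|x|}+O(\kappa),\qquad O(\kappa).$$
If $2$ is active, then $|x|=h/2+O(\delta)$, so $x/|x|$ varies by $O(\kappa)$ on $B$. If $1$ is active as well, then $A_1=O(\delta)$, so $\langle d_1,d_2\rangle=O(\kappa)$.

Suppose $3$ is active. Then $t$ is within $O(\delta)$ of $1$ or $10$, where $\Pi q$ does not depend on $t$. Along $d_3$, the derivatives of $A_1$ and $A_2$ are $O(\delta)$, and that of $A_3$ is $1+O(\delta)$.

Consequently, for distinct active $i$ and $j$, almost everywhere in $B$,
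$$\langle\nabla A_i,d_i\rangle\ge\tfrac1{11}-O(\kappa),\qquad \langle\nabla A_i,d_j\rangle=O(\kappa).$$
Let $d$ be the sum of the $d_i$ over the active indices. For small $\kappa$ we get $\langle\nabla J_0,d\rangle\ge1/12$ almost everywhere in $B$, with $\|d\|\le3$. By Clarke's gradient formula [4, Theorem 2.5.1], every element of $\partial_\delta J(u)$ has norm at least $1/(36K)>\varepsilon_0$. This is a contradiction. ∎

*Proof of Theorem 4.1.* Fix $b$ and the random choices of the algorithm. Call the $j$th query *early* if its direction has $v_1\in I_j$. Queries at points of $L$ reveal nothing and are never early. For $j\le N$, the answer to a $j$th query that is not early is determined by $c_1,\dots,c_j$ and $O(1)$ values of $b$.

Thus, if no previous query was early, the $j$th query depends on $\psi$ only through $c_1,\dots,c_{j-1}$. It is early with conditional probability at most $2r_j/(\kappa r_{j-1})=1/(4N)$. Therefore
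$$\Pr(\text{one of the first }N\text{ queries is early})\le1/4.\tag{4.2}$$

(1) Suppose an algorithm uses at most $T_0$ queries in expectation on every member, and take $N=\lceil4T_0\rceil+1$. Given access to $b$, draw $\psi$ and simulate the algorithm. Abandon the run if a query is early or if more than $N$ queries are requested.

By (4.2) and Markov's inequality, the run produces a solution with probability at least $1/2$. By Lemmas 4.1 and 4.2, another $O(1)$ evaluations then locate a zero of $b$. Repeating until success takes $O(N)$ evaluations in expectation. Lemma 1.2 gives $T_0\ge c\,\delta^{-\ell}$ for small $\delta$.

(2) Let $b(a)=-\mathbf e_i$, where $i$ is least with $a_i>1$, and let $b(1,\dots,1)=0$. This is a discrete Brouwer function whose only zero is far from $F_0$. By Lemmas 4.1 and 4.2, $p(v)$ can be a solution only if $v_1\in I_N$. Take $N=T+1$, regard the named direction as one more query, and apply (4.2). Averaging over $\psi$ gives the required member. ∎

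**REMARK 4.1.** (a) Part (2) applies to the iteration of [21] run with this support and peak selection, whatever stepsize rule is used, since its iterates are peaks.

(b) For $\ell\ge1$ and fixed small $\varepsilon$, the optimal exponent of $1/\delta$ lies between $\ell$ and $\ell+2$. Its exact value is not determined here. We also do not know whether the uniform radius in (A3) can be dropped from Theorem 3.1.
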